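\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathrm{MC}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\nb}{\mathcal{N}}

\title{A Short Proof of the Price of Anarchy for Valid Utility Games with Information Sharing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the agents in a valid utility game see only their neighbors in a directed graph, an equilibrium can be worth much less than half of the optimum. Grimsman, Brown, and Marden found the exact guarantee for normalized, nondecreasing, submodular welfare: on a graph with at least one edge it is $1/(1+\tau)$, where $\tau$ is the number of maximal information groups. We give a short proof of this theorem. In our worst-case game, welfare counts the selected elements and all agents take the same action at equilibrium, so the bound is attained with no small parameter and no limit. Adding weights to this game shows that their guarantee for consistent utilities is also exact on every graph with an edge.
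\end{abstract}

\section{Introduction}

One way to control a multiagent system is to give each agent a utility function and let the agents reach an equilibrium. The design is then judged by its price of anarchy, the worst ratio of equilibrium welfare to optimal welfare. In the valid utility games of Vetta \cite{Vetta}, welfare is submodular, no agent is paid less than its marginal contribution, and the payments together do not exceed the welfare. If welfare is also nondecreasing, the price of anarchy is $1/2$.

That value depends on every agent seeing every other, and several works study what is lost otherwise. The work in \cite{Greedy} bounds the performance of the sequential greedy algorithm through the fractional independence number of its information graph, while \cite{Denied} treats games in which some agents are cut off from the rest. Grimsman, Brown, and Marden \cite{GBM} allow an arbitrary directed graph $G$. Their main theorem says that, if $G$ has an edge, the price of anarchy is $1/(1+\tau(G))$, where $\tau(G)$ counts the groups of identically informed agents. More recently, \cite{SWB,SB} use linear programming to optimize utilities on a given network, in the different setting of separable resource allocation games. The argument of \cite{GBM} is the only one we know for their theorem.

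Most of that argument is spent on a worst-case game. It uses planar boxes of four sizes, one nested in another, and a distinguished pair of agents from different groups. Checking it takes an indicator variable for each group, two incentive computations, and a limit. This suggests two questions:
\begin{enumerate}
    \item Is there a worst-case game that can be checked by inspection?
    \item Does it also identify the worst case for the more robust \emph{consistent} utilities introduced in \cite{GBM}?
\end{enumerate}

Our proof of Theorem~\ref{thm:main} answers the first question. We place every agent on one common element. Each agent then sees a welfare of exactly $1$, and that unit can be paid in full to one member of each group. We keep from \cite{GBM} the idea of choosing a representative for each group and raising its marginal contribution utility at a single profile. The choice between a common and a private element is also familiar; see, e.g., \cite[Proposition~1]{GBM}. The lower bound is Vetta's argument as adapted in \cite{GBM}, in shorter form. What is new is the worst-case game, which needs none of the apparatus listed above.

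Theorem~\ref{thm:cons} answers the second question for every graph with an edge: a weighted version of the game meets the lower bound that \cite{GBM} proves for consistent utilities. We have not found this matching example elsewhere. It is not needed for Theorem~\ref{thm:main}.

\section{Model}

We use the model of \cite{GBM}. Let $N=\{1,\dots,n\}$ be the agents and $S$ a finite set of elements. Agent $i$ selects an action $x_i$ from a nonempty set $X_i\subseteq 2^S$, and an \emph{action profile} is a member of $\prod_i X_i$. An agent that is not observed is treated as selecting $\emptyset$, so the utilities $U_i$ are real functions on $\prod_i (X_i\cup\{\emptyset\})$, whose members we call \emph{profiles}. For $A\subseteq N$, let $x|_A$ be the profile obtained from $x$ by replacing all actions outside $A$ with $\emptyset$.

Given $f:2^S\to\mathbb{R}$, the welfare of a profile is $f(x):=f(\bigcup_i x_i)$, and the marginal contribution of agent $i$ is
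\[
    \mc_i(x):=f(x)-f(x|_{N\setminus\{i\}}).
\]

\begin{definition}\label{def:vug}
The system is a \emph{valid utility game} if
\begin{enumerate}
    \item $f$ is submodular and nondecreasing, and $f(\emptyset)=0$;
    \item $U_i(x)\ge \mc_i(x)$ for every agent $i$ and profile $x$;
    \item $\sum_i U_i(x)\le f(x)$ for every profile $x$.
\end{enumerate}
\end{definition}

By 1) and 2), utilities are nonnegative. We use submodularity in its usual form for nondecreasing functions: for all $P\subseteq Q\subseteq S$ and $Y\subseteq S$,
\begin{equation}\label{eq:dr}
    f(Q\cup Y)-f(Q)\le f(P\cup Y)-f(P).
\end{equation}

\subsection{Graph Constraints}

Let $G$ be a directed graph on $N$ without loops, in which an edge $(j,i)$ means that $i$ observes $j$. Write $\nb_i$ for the set of agents that $i$ observes, and call $C_i:=\nb_i\cup\{i\}$ the \emph{view} of $i$. When $x$ is played, agent $i$ sees $x|_{C_i}$. After switching to an action $y_i$, it sees the same profile with $y_i$ in place of $x_i$, written $(y_i,x|_{\nb_i})$. An action profile $x$ is an \emph{equilibrium} if
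\begin{equation}\label{eq:eq}
    U_i(x|_{C_i})\ge U_i(y_i,x|_{\nb_i})
    \quad\text{for all } i\in N,\ y_i\in X_i.
\end{equation}

Let $\mathcal{H}$ be the class of valid utility games. The price of anarchy $\poa(\mathcal{H},G)$ is the infimum of $f(x)/f(x^{\rm opt})$ over all games in $\mathcal{H}$ with agent set $N$ and all their equilibria $x$ under $G$. Here $x^{\rm opt}$ is an action profile of maximum welfare, and that welfare is assumed positive. In both theorems below the infimum is attained.

\section{The Price of Anarchy for Valid Utility Games}

A \emph{maximal information group} \cite{GBM} is a maximal set of agents with the same view, and $\tau(G)$ is the number of these groups. Thus $\tau(G)$ is the number of distinct sets among $C_1,\dots,C_n$.

\begin{theorem}[Grimsman, Brown, and Marden]\label{thm:main}
If $G$ has at least one edge, then
\[
    \poa(\mathcal{H},G)=\frac{1}{1+\tau(G)}\ge\frac{1}{n+1}.
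\]
\end{theorem}

Both halves of the proof come from reading condition 3) as one budget for each view. The gap between an equilibrium and the optimum is at most the sum of these $\tau(G)$ budgets. Conversely, when all agents select the same element, different views give different profiles, so each budget can be spent independently of the others.

For example, the complete graph has the single view $N$, which gives Vetta's $1/2$. Deleting the edge $(1,2)$ creates a second view, $N\setminus\{1\}$, and the guarantee drops to $1/3$.

\begin{proof}
Let $R\subseteq N$ contain exactly one agent with each view, so that $|R|=\tau(G)\le n$.

\emph{Lower bound.} Let $x$ be an equilibrium and $y$ any action profile. Add $y_1,\dots,y_n$ to $\bigcup_j x_j$ one at a time. The final value is at least $f(y)$, and by \eqref{eq:dr} step $i$ gains at most $\mc_i(y_i,x|_{\nb_i})$. Condition 2) and \eqref{eq:eq} therefore give
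\begin{equation}\label{eq:gap}
    f(y)-f(x)\le\sum_i U_i(y_i,x|_{\nb_i})\le\sum_i U_i(x|_{C_i}).
\end{equation}
Every $C_i$ equals some $C_r$ with $r\in R$, and utilities are nonnegative. Hence
\begin{equation}\label{eq:budget}
    \sum_i U_i(x|_{C_i})\le\sum_{r\in R}\sum_{i\in N}U_i(x|_{C_r})\le |R|\,f(x),
\end{equation}
where the last step uses 3) and monotonicity. Thus $f(y)\le(1+\tau(G))f(x)$.

\emph{Upper bound.} Let $S=\{0\}\cup R$ and $f(P)=|P|$. Every agent $i$ has the action $a_i=\{0\}$, and each $r\in R$ has one more action,
\begin{equation}\label{eq:b}
    b_r=\begin{cases}
        \{0,r\} & \text{if } \nb_r\ne\emptyset,\\
        \{r\} & \text{if } \nb_r=\emptyset.
    \end{cases}
\end{equation}
Write $a=(a_1,\dots,a_n)$, and set $U_i=\mc_i$, except that
\begin{equation}\label{eq:pay}
    U_r(a|_{C_r})=1\quad\text{for } r\in R.
\end{equation}

The game is valid. Cardinality satisfies 1). Since $\mc_i$ counts the elements selected by $i$ alone, 2) and 3) hold at all profiles not listed in \eqref{eq:pay}. The listed profiles are distinct because the views $C_r$ are. At $a|_{C_r}$, agent $r$ receives the whole welfare $1$, and every other agent receives its marginal contribution $0$, so 2) and 3) hold there too.

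The action profile $a$ is an equilibrium. Only an agent $r\in R$ can deviate, and it currently receives $1$. By playing $b_r$ it would receive its marginal contribution, which is also $1$: by \eqref{eq:b}, the only element of $b_r$ not selected by a neighbor is $r$.

Finally, $f(a)=1$. If every $r\in R$ plays $b_r$, then all of $R$ is selected. So is $0$, because $G$ has an edge $(j,i)$ and every action of $i$ contains $0$. The optimum is therefore $|S|=1+\tau(G)$.
\end{proof}

The construction in \cite{GBM} assumes an edge between two different maximal information groups. A disjoint union of complete graphs has no such edge; the game above covers these graphs along with all the others. Three variations need only small changes.

\emph{Ties.} The example does not depend on indifference. Give each element of $R$ weight $1-\delta$, where $0<\delta<1$, and let $f$ be total weight. The same checks show that $a$ is a strict equilibrium, with ratio $1/(1+(1-\delta)\tau(G))$.

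\emph{No edges.} If $G$ has no edge, the same game has optimum $n$. In any valid utility game on this graph, 2) and 3) force $U_i(x|_{\{i\}})=f(x_i)$. An equilibrium $x$ thus satisfies $f(y)\le\sum_i f(y_i)\le\sum_i f(x_i)\le nf(x)$, and the price of anarchy is $1/n$.

\emph{Mixed strategies.} The equilibrium condition enters the lower bound only in the second inequality of \eqref{eq:gap}. If $x$ is random and \eqref{eq:eq} holds in expectation for each fixed $y_i$, then averaging \eqref{eq:gap} and \eqref{eq:budget} gives $f(y)\le(1+\tau(G))\,\mathbb{E}f(x)$. This is Roughgarden's smoothness argument \cite{Roughgarden}. It extends Theorem~\ref{thm:main} to coarse correlated equilibria, and in particular to mixed equilibria, as conjectured in \cite{GBM}.

\section{Consistent Valid Utility Games}

The payment in \eqref{eq:pay} can vanish when $r$ observes fewer agents. The consistency property of \cite{GBM} forbids this. Utilities are \emph{consistent} if, for every action profile $x$,
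\[
    U_i(x|_A)\ge U_i(x|_B)\quad\text{whenever } i\in A\subseteq B\subseteq N.
\]
Let $\mathcal{H}_c$ be the class of valid utility games with consistent utilities, and define $\poa(\mathcal{H}_c,G)$ as before.

Let $\bar G$ be the undirected graph that joins two agents when each observes the other, and let $\mathcal{K}$ be its set of cliques, including singletons. A nonempty set $K$ belongs to $\mathcal{K}$ exactly when $K\subseteq C_i$ for all $i\in K$. The \emph{fractional independence number} $\alpha^*(\bar G)$ is the value of the linear program
\begin{equation}\label{eq:lp}
    \max_{z\ge0}\ \sum_{i\in N} z_i
    \quad\text{s.t.}\quad \sum_{i\in K}z_i\le1\ \text{ for all } K\in\mathcal{K}.
\end{equation}

\begin{theorem}\label{thm:cons}
For every $G$,
\[
    \poa(\mathcal{H}_c,G)\ge\frac{1}{1+\alpha^*(\bar G)},
\]
and equality holds if $G$ has at least one edge.
\end{theorem}

The inequality is \cite[Theorem~2]{GBM}; the addition here is equality. Both are proved in the Appendix. As an example, suppose that $n\ge2$ and each agent observes exactly its predecessors. Then $\bar G$ has no edges, so the price of anarchy is $1/(n+1)$ with or without consistency.

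\section{Conclusion}

On a graph with an edge, the guarantee $1/(1+\tau(G))$ follows from summing one budget per view, and it is attained by a counting game in which all agents select the same element. With weights, that game also attains the guarantee for consistent utilities. Both results concern the worst utilities in a class. They do not identify the best utilities for a given graph, a problem that \cite{SWB,SB} address for separable resource allocation games.

\appendix

\subsection{Proof for Theorem~\ref{thm:cons}}

Write $\alpha^*=\alpha^*(\bar G)$.

\emph{Lower bound.} This argument is from \cite{GBM}. By strong duality for \eqref{eq:lp}, there are weights $w_K\ge0$, $K\in\mathcal{K}$, with total $\alpha^*$ and with $\sum_{K\ni i}w_K\ge1$ for every $i$. Since $i\in K$ implies $K\subseteq C_i$, nonnegativity and consistency of the utilities give
\[
    \sum_i U_i(x|_{C_i})\le\sum_{K\in\mathcal{K}}w_K\sum_{i\in K}U_i(x|_K)\le\alpha^* f(x),
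\]
where the last step uses 3) and monotonicity. Combining this with \eqref{eq:gap} proves the bound.

\emph{Upper bound.} Suppose that $G$ has an edge, and let $z$ solve \eqref{eq:lp}. Take $S=\{0\}\cup N$, give element $0$ weight $1$ and element $i$ weight $z_i$, and let $f$ be total weight. Every agent $i$ has the two actions $a_i=\{0\}$ and $b_i$, with $b_i$ as in \eqref{eq:b}. Define
\[
    U_i(x)=\begin{cases}
        \max\{\mc_i(x),z_i\} & \text{if } x_i=a_i,\ x=x|_{C_i},\\
        \mc_i(x) & \text{otherwise.}
    \end{cases}
\]
Replacing other agents' actions by $\emptyset$ cannot lower $\mc_i$, and it preserves the condition in the first line. The utilities are therefore consistent. Conditions 1) and 2) are immediate.

For 3), fix a profile $x$ and let $K=\{i:U_i(x)>\mc_i(x)\}$. The sum $\sum_i\mc_i(x)$ is the weight of the elements selected exactly once, so 3) holds if $K$ is empty. Otherwise, every $i\in K$ has $x_i=\{0\}$, $x=x|_{C_i}$, and $U_i(x)=z_i$. The first two facts imply that $K\subseteq C_i$ for all $i\in K$, so $K$ is a clique and $\sum_{i\in K}z_i\le1$. Moreover, $\mc_i(x)<z_i\le1$ for $i\in K$, so element $0$ is selected at least twice and counts toward no marginal contribution. Hence
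\[
    \sum_i U_i(x)=\sum_{i\in K}z_i+\sum_{i\notin K}\mc_i(x)\le1+(f(x)-1).
\]

At $a$, agent $i$ receives $U_i(a|_{C_i})\ge z_i$, while playing $b_i$ would give it $\mc_i(b_i,a|_{\nb_i})=z_i$. So $a$ is an equilibrium, with welfare $1$. Since $G$ has an edge, $(b_1,\dots,b_n)$ selects all of $S$ and has welfare $1+\alpha^*$. This proves equality.

\end{document}
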